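# The canonical dual perturbation method has no dimension-free order of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a perturbation method of Morales-Silva and Gao for minimizing a quadratic plus $k$ exponential or quartic terms in $n$ variables. The data are perturbed linearly in a parameter $t$, and every sufficiently small perturbation is assumed to have a positive definite canonical dual certificate. The perturbed solutions then converge. The sharp order is $t^{1/3}$ for one term, and $t^{1/7}$ for two terms when the limit is an isolated minimizer. This pattern does not continue. We construct problems and perturbation directions with two terms for which the distance to the limit has exact order $t^{1/N}$, with $N\ge (n/2)^{1.14}$ and $n$ arbitrarily large. With six terms and exactly two global minimizers, the distance to the solution set can have order $t^{1/N}$ with $N\ge\sqrt{n/2}$. For fixed $k$, the number $N$ is always bounded by a polynomial in $n$.

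## 1. Introduction and Motivation

We consider the nonconvex problem

$$
(\mathcal P):\quad \min_{x\in\mathbb R^n}\Big\{\Pi(x)=\sum_{i=1}^m\exp\big(\tfrac12x^TB_ix-\alpha_i\big)+\sum_{j=1}^p\tfrac{\mu_j}{2}\big(\tfrac12x^TC_jx-\theta_j\big)^2+\tfrac12x^TAx-f^Tx\Big\}.
$$

Here $A$ is symmetric, $\mu_j>0$, and the matrices $B_i,C_j$ are positive semidefinite with a positive definite sum. We call $k=m+p$ the number of terms. Such energies occur in discretized finite elasticity and in distance geometry.

Canonical duality goes back to Gao and Strang [4]. It replaces $(\mathcal P)$ by a problem in $k$ variables. A dual stationary point at which a certain matrix $G$ is positive definite yields the unique global minimizer. Morales-Silva and Gao [8] developed the theory for $(\mathcal P)$, and Zălinescu [14] gave a critical account in a general setting.

When there are several global minimizers, no such certificate exists. In Example 4 of [8], where $m=p=1$, the difficulty is removed by the substitution

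$$
(A,f)\ \longmapsto\ (A+tE,\ f+tg),\qquad t\downarrow0. \tag{1}
$$

For small $t$ the perturbed problem has a certificate, and its solution $x_t$ approaches a minimizer with error $O(t)$. The second open question of [8] asks whether this procedure can be made into a general algorithm. Perturbations of the canonical dual were introduced in [10]. Convergence for a single radial double well is proved in [9], and a proximal version is studied in [13].

There is a natural guess for the general order of convergence. For convex quadratic systems [12] and linear matrix inequalities [11], the Hölder exponent of the error bound is controlled by the number of constraints alone. In the standard slow examples [6, 11, 12], each halving of the exponent costs another constraint. A certified solution of $(\mathcal P)$ comes from a concave program in $k$ variables, so one expects an exponent of about $2^{-k}$ in every dimension.

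This paper shows that the guess is wrong. Section 2 proves the exponent $1/3$ for one term and the exponent $1/7$ for two terms with an isolated limit. It also gives a general exponent whose reciprocal is polynomial in $n$ for fixed $k$. Section 3 contains the main result. With one exponential and one quartic, the setting of all the examples in [8], the exponent can be $3^{-J}$ for any $J\ge1$. With six terms the same happens for a problem with exactly two minimizers. These are worst-case statements, in which both the problem and the direction $(E,g)$ are constructed. We know of no earlier example with a bounded number of terms and arbitrarily small exponent.

## 2. Perturbed Canonical Dual Problem and Analytical Solutions

We first put both kinds of terms in one form. Subtract from each exponential $e^v$ the function $1+v$, compensating in $A$ and in an additive constant. Absorb $\sqrt{\mu_j}$ into $C_j$ and $\theta_j$. After renaming the data, the perturbed function is

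$$
\Pi_t(x)=\sum_{j=1}^kT_j(v_j(x))+\tfrac12x^T(A+tE)x-f_t^Tx,\qquad v_j(x)=\tfrac12x^TC_jx-\theta_j,
$$

where $E$ is symmetric, $f_t=f+tg$, $C_j\succeq0$ and $\sum_j C_j\succ0$. Each $T_j(v)$ is either $e^v-1-v$ or $v^2/2$. Its conjugate $T_j^*(u)$ is $(1+u)\ln(1+u)-u$ for $u>-1$, or $u^2/2$, respectively. The canonical dual function is

$$
\Pi_t^d(u)=-\tfrac12f_t^TG_t(u)^{-1}f_t-\sum_j\big(\theta_ju_j+T_j^*(u_j)\big),\qquad G_t(u)=A+tE+\sum_ju_jC_j .
$$

This normalization only shifts and rescales the dual variables of [8], and it leaves the matrix $G$ unchanged. Where $G_t(u)$ is invertible, $u$ is stationary exactly when there is an $x$ with

$$
G_t(u)x=f_t,\qquad u_j=T_j'(v_j(x))\quad(j=1,\dots,k). \tag{2}
$$

The same equations describe the stationary points of $\Pi_t$.

We call $(E,g)$ **admissible** if, for all small $t>0$, the function $\Pi_t^d$ has a stationary point $u_t$ with $G_t(u_t)\succ0$. We then put $x_t=G_t(u_t)^{-1}f_t$. The symbol $\asymp$ means equality up to positive factors bounded above and below. All implied constants may depend on the problem and the direction.

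The following identity is the usual certificate of canonical duality [4, 8]. It shows that $x_t$ is the unique global minimizer of $\Pi_t$.

**Lemma 1.** *If $(x,u)$ satisfies (2), then for every $y$,*

$$
\Pi_t(y)-\Pi_t(x)=\tfrac12(y-x)^TG_t(u)(y-x)+\sum_j\Delta_j ,
$$

*where $\Delta_j=T_j(v_j(y))-T_j(v_j(x))-u_j(v_j(y)-v_j(x))\ge0$. On bounded sets, $\Delta_j\asymp(v_j(y)-v_j(x))^2$.*

**Proof:** The left side minus $\sum_j\Delta_j$ equals $\frac12y^TG_ty-\frac12x^TG_tx-f_t^T(y-x)$. Substitute $f_t=G_tx$. The statements about $\Delta_j$ follow from $T_j''>0$. ■

**Theorem 1 (Guaranteed Convergence).** *Let $(E,g)$ be admissible.*

*(i) There is a least positive integer $N$, called the index, such that $x_t$ is a convergent power series in $t^{1/N}$. The limit $x_0$ is a global minimizer of $\Pi$, the limit $u_0$ satisfies $G_0(u_0)\succeq0$, and*

$$
|x_t-x_0|=O(t^{1/N}),\qquad \Pi(x_t)-\Pi(x_0)=O(t),\qquad |u_t-u_0|=O(t^{1/2}).
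$$

*(ii) $N\le2^{m(m-1)/2}(2n+1)^k(2nk+m+1)^m$.*

*(iii) If $k=1$, then $N\le3$.*

*(iv) If $k=2$ and $x_0$ is isolated among the global minimizers, then $|x_t-x_0|=O(t^{1/7})$.*

**Proof:** (i) Since $\sum_j C_j\succ0$, the function $\Pi$ grows at least like $|x|^4$. Hence $x_t$ is bounded. For small $t_0$, its graph over $(0,t_0)$ is the semianalytic set defined by (2) and $G_t(u)\succ0$. The curve selection lemma [7] gives an analytic arc that starts at a closure point $(0,x_0)$ and lies in this graph for positive parameter values. We can parametrize the arc so that $t$ is a power of the parameter. This proves the existence of $N$.

Comparing $\Pi_t(x_t)$ with the value of $\Pi_t$ at a minimizer of $\Pi$ gives $\Pi(x_t)-\min\Pi=O(t)$. So $x_0$ is a global minimizer, and $G_0(u_0)\succeq0$ by continuity. Lemma 1 at $(x_0,u_0)$ gives $v_j(x_t)-v_j(x_0)=O(t^{1/2})$, and the bound for $u_t$ follows.

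(ii) We bound the index by counting conjugate solutions, in the spirit of the degree argument for central paths in [1]. Take $v\in\mathbb C^k$ as the unknown, put $u_j=T_j'(v_j)$ and $G=G_t(u)$, and consider

$$
(\det G)^2\big(v_j+\theta_j-\tfrac12f_t^TG^{-1}C_jG^{-1}f_t\big)=0,\qquad j=1,\dots,k .
$$

These are polynomial equations of degree at most $2n+1$ in $v$ and $m$ exponentials. With $t=s^N$, they have the analytic solution $v(s)=v(x_t)$.

For $s>0$ the Jacobian is $(\det G)^2(D^{-1}+K^TG^{-1}K)D$, where $K=[C_1x_t,\dots,C_kx_t]$ and $D=\operatorname{Diag}(T_j''(v_j))$. It is nonsingular. By analyticity it is nonsingular for all small complex $s\ne0$.

Thus the points $v(\zeta s)$ with $\zeta^N=1$ are isolated solutions for the same $t$, and they all tend to $v(0)$. They are distinct for small $s\neq0$. Otherwise $v(s)$, and hence $x=G^{-1}f_t$, would be invariant under a nontrivial $N$th root of unity, contrary to the minimality of $N$. Lemma 5 in the Appendix gives the bound.

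(iii) We may assume $C_1=I$. By Rellich's theorem [5], $A+tE$ has eigenvalues $\lambda_i(t)$ and an orthonormal eigenbasis that are analytic in $t$. Let $\lambda_1$ be the least eigenvalue for small $t>0$, and let $f_i(t)$ be the coordinates of $f_t$ in this basis. Put

$$
\delta_i=\lambda_i-\lambda_1\ge0,\qquad w=u_t+\lambda_1>0,\qquad h=\theta_1+(T_1^*)'.
$$

Then $h'>0$, and (2) becomes

$$
\Phi(w,t):=\sum_i\frac{f_i^2}{2(w+\delta_i)^2}-h(w-\lambda_1)=0 .
$$

By (i), $w=t^\nu(W_0+o(1))$ with $W_0>0$ and rational $\nu\ge0$. Let $e$ be the denominator of $\nu$.

We claim that $e\le3$. If $\nu$ is not an integer, then $w\to0$, and for each $i$ either $\delta_i=o(w)$ or $w=o(\delta_i)$. Denote sums over these two classes by $\sum'$ and $\sum''$. The equation reads

$$
Pw^{-2}(1+o(1))-Qw(1+o(1))+R=0,
$$

where

$$
P=\tfrac12{\sum}'f_i^2,\qquad Q={\sum}''\frac{f_i^2}{\delta_i^3}+h'(-\lambda_1)>0,\qquad R={\sum}''\frac{f_i^2}{2\delta_i^2}-h(-\lambda_1).
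$$

These three functions are meromorphic in $t$. Two nonzero terms of the equation must have the same order. Hence $2\nu$ or $3\nu$ is an integer, as claimed.

Now put $t=s^e$ and $\Psi(W,s)=\Phi(t^\nu W,t)$. Each $t^\nu W+\delta_i$ is a power of $s$ times an analytic function that is positive at $(W_0,0)$. The same holds for every nonzero summand of

$$
-\partial_W\Psi=t^\nu\Big(\sum_i\frac{f_i^2}{(t^\nu W+\delta_i)^3}+h'(t^\nu W-\lambda_1)\Big).
$$

Therefore $-\partial_W\Psi=s^\omega U(W,s)$, with $\omega\in\mathbb Z$, $U$ analytic and $U(W_0,0)>0$. Along the solution,

$$
\int_{W_0}^{W}U(W',s)\,dW'=s^{-\omega}\Psi(W_0,s).
$$

The right side is meromorphic and tends to zero, so it is analytic. By the implicit function theorem, $W$ is analytic in $s$. Then $x_t$ is meromorphic in $s$ and bounded, hence analytic. This gives $N\le e\le3$.

(iv) Let $Z=\ker G_0(u_0)$ and $Q(h)=v(x_0+h)-v(x_0)\in\mathbb R^2$. By Lemma 1, for small $h$,

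$$
\Pi(x_0+h)-\Pi(x_0)\asymp\operatorname{dist}(h,Z)^2+|Q(h)|^2 . \tag{3}
$$

So $0$ is an isolated zero of $Q|_Z$. We show that $|Q(h)|\ge c|h|^4$ for small $h\in Z$.

If the differential of $Q|_Z$ at $0$ has rank zero, then $Q|_Z$ is homogeneous and $|Q(h)|\ge c|h|^2$. If it has rank two, then $\dim Z=2$ and $|Q(h)|\ge c|h|$.

In the remaining case, a linear recombination gives $Q|_Z=(z-P_1,P_2)$, where $z\ne0$ is a linear form and $P_1,P_2$ are quadratic forms. Suppose that $h_i\to0$, $Q(h_i)=o(|h_i|^4)$ and $h_i/|h_i|\to y$. Then $z(y)=P_2(y)=0$. We have $P_1(y)\ne0$, since otherwise $Q$ vanishes on a line. Consequently $|z(h_i)|\asymp|h_i|^2$.

Every zero $y'$ of $P_2$ near $y$ produces the small zero $(z(y')/P_1(y'))y'$ of $Q$. It must therefore satisfy $z(y')=0$. There are two cases.

- If $P_2$ is semidefinite, its kernel lies in $\ker z$. Then $|P_2(h_i)|\ge cz(h_i)^2\asymp|h_i|^4$.
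- If $P_2$ is indefinite, it takes both signs near $y$, so it changes sign across $\ker z$. Thus $P_2=z\ell$ with $\ell$ independent of $z$. All nearby zeros lie in $\ker z$, which forces $\ell(y)\ne0$. Then $|P_2(h_i)|\asymp|h_i|^3$.

Both cases contradict the choice of $h_i$.

Since $Q$ is locally Lipschitz, (3) is at least $c|h|^8$. For $h=x_t-x_0$ it is at most $Ct|h|$, because $\Pi_t(x_t)\le\Pi_t(x_0)$. ■

**Remark 1.** An admissible direction exists if and only if (2) has a solution $(\bar x,\bar u)$ at $t=0$ with $G_0(\bar u)\succeq0$. Necessity is part (i). For sufficiency take $E=I$ and $g=\bar x$, which is the proximal perturbation of [13] centered at the solution. The exponents $1/3$ and $1/7$ are attained in Section 4.

## 3. Slow Convergence

Until Theorem 2 we take $k=2$, with either choice for each of $T_1,T_2$.

By a **pencil** we mean a symmetric matrix

$$
M(u,t)=M_0+u_1M_1+u_2M_2+tM_3=\begin{pmatrix}\mu&q^T\\ q&H\end{pmatrix},\qquad M_1,M_2\succeq0,\quad M_1+M_2\succ0,
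$$

where $\mu$ is a scalar and $H$ may be empty. The pencil is **regular** where $H\succ0$. There its **value** is $\phi=\mu-q^TH^{-1}q$ and its **vector** is $z_\phi=(1,-H^{-1}q)$. We name a pencil by its value. Lemma 4 in the Appendix provides pencils for $c\phi$, $\phi+\psi$ and $\phi-ct^2/\psi$ whenever $c>0$.

Near $u=0$ we use the analytic coordinates

$$
\xi=\tfrac12(u_1-u_2),\qquad \eta=u_1+u_2+T_1^*(u_1)+T_2^*(u_2).
$$

The operator $\partial_{u_1}+\partial_{u_2}$ equals $(2+O(|u|))\partial_\eta$. By Lemma 4(a), every pencil therefore satisfies

$$
|z_\phi|^2\asymp\partial_\eta\phi \tag{4}
$$

at its regular points near $u=0$.

The dual problem will amount, up to a small error, to minimizing $\eta$ where a certain pencil is positive. We work with three curves through a point. Two are tangent to a level line of $\eta$ and have different curvatures, and the third is transversal. The perturbation moves the optimum by a cube root of the small parameter. We arrange for the same configuration to reappear at the displaced point, so the step can be repeated without new dual variables.

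Put

$$
r_l=t^{2/3^l},\qquad \beta_l=t^{1-3^{-l}}.
$$

Then $r_l=r_{l+1}^3$, $\beta_{l+1}=r_{l+1}\beta_l$ and $t^2=r_l\beta_l^2$. For $1\le i\le l$, the number $\beta_i$ is a positive integer power of $r_l$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Lemma 2.** *For every $l\ge0$ there are numbers $0<\kappa_l<\kappa_l'$ and pencils $a_l,b_l,d_l$, of orders $F_{2l+1}$, $F_{2l+2}$, $F_{2l+2}+1$, with the following properties. Define the level $l$ coordinates $(X,Y,r)$ by*

$$
r=r_l,\qquad \xi=\sum_{i=1}^l\beta_i+\beta_lX,\qquad \eta=\sum_{i=1}^l\kappa_i\beta_i^2+\beta_l^2Y .
$$

*The three pencils are regular for all small $(X,Y,r)$ with $r>0$. The functions $\hat a_l=a_l/\beta_l$, $\hat b_l=b_l/\beta_l$ and $\hat d_l=d_l/\beta_l$ extend analytically to $(X,Y,r)=0$. At that point they vanish and satisfy*

$$
\begin{aligned}
&\partial_X\hat a_l=1, &&\partial_Y\hat a_l>0,\\
&\partial_X\hat b_l=0, &&\partial_Y\hat b_l=1, &&\partial_X^2\hat b_l=-2\kappa_l,\\
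&\partial_X\hat d_l=0, &&\partial_Y\hat d_l=1, &&\partial_X^2\hat d_l=-2\kappa_l'.
\end{aligned} \tag{5}
$$

**Proof:** For $l=0$ take the scalar pencils $a_0=u_1$ and $b_0=u_1+u_2$. Let

$$
d_0=u_1+u_2-\frac{u_1^2}{1+u_1},\quad\text{the value of}\quad\begin{pmatrix}u_1+u_2&u_1\\u_1&1+u_1\end{pmatrix}.
$$

We have $u_1=\xi+b_0/2$ and $\eta=b_0+\xi^2+b_0^2/4+O(|u|^3)$. This gives (5) with $\kappa_0=1$ and $\kappa_0'=2$.

Assume the statement for $l$. Put $\kappa=(\kappa_l+\kappa_l')/2$ and $\kappa_{l+1}=3\kappa$. If $(X,Y,r)$ are the level $l+1$ coordinates, then the level $l$ coordinates are

$$
\big(r(1+X),\ r^2(3\kappa+Y),\ r^3\big). \tag{6}
$$

Write $O(r)$ for $r$ times a function analytic at the origin, and let $D_c=3\kappa+Y-c(1+X)^2$. Substituting (6) into the Taylor series and using (5), we get

$$
\begin{aligned}
a_l&=\beta_{l+1}\big(1+X+O(r)\big),\\
b_l&=\frac{t^2}{\beta_{l+1}}\big(D_{\kappa_l}+O(r)\big),\qquad
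d_l=\frac{t^2}{\beta_{l+1}}\big(D_{\kappa_l'}+O(r)\big).
\end{aligned} \tag{7}
$$

Since $\kappa_l'<2\kappa$, both $b_l$ and $d_l$ are positive for small $(X,Y,r)$ with $r>0$.

For $0<c<3\kappa$ put

$$
R_c=1+X-\frac{3\kappa-c}{D_c},\qquad \zeta_c=\frac{2c}{3\kappa-c}.
$$

At $X=Y=0$ we have

$$
R_c=0,\qquad\partial_XR_c=1-\zeta_c,\qquad\partial_YR_c=\frac{2+\zeta_c}{6\kappa},\qquad\partial_X^2R_c=-\zeta_c-2\zeta_c^2 . \tag{8}
$$

Let $\zeta=\zeta_{\kappa_l}$ and $\zeta'=\zeta_{\kappa_l'}$. Then $\zeta<\zeta_\kappa=1<\zeta'$, so there is $\lambda\in(0,1)$ with $\lambda\zeta+(1-\lambda)\zeta'=1$. Define

$$
\begin{aligned}
a_{l+1}&=\frac1{1-\zeta}\Big(a_l-\frac{(3\kappa-\kappa_l)t^2}{b_l}\Big),\\
b_{l+1}&=2\kappa\Big(a_l-\frac{4\kappa t^2}{b_l+d_l}\Big),\\
d_{l+1}&=2\kappa\Big(a_l-\frac{\lambda(3\kappa-\kappa_l)t^2}{b_l}-\frac{(1-\lambda)(3\kappa-\kappa_l')t^2}{d_l}\Big).
\end{aligned} \tag{9}
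$$

By Lemma 4 these are pencils of the stated orders. They are regular because the denominators are positive. By (7),

$$
\hat a_{l+1}=\frac{R_{\kappa_l}}{1-\zeta}+O(r),\qquad \hat b_{l+1}=2\kappa R_\kappa+O(r),
$$

$$
\hat d_{l+1}=2\kappa\big(\lambda R_{\kappa_l}+(1-\lambda)R_{\kappa_l'}\big)+O(r).
$$

Now (8) gives (5) with $\kappa_{l+1}=3\kappa$ and

$$
\kappa_{l+1}'=\kappa\big(1+2\lambda\zeta^2+2(1-\lambda)\zeta'^2\big).
$$

Strict convexity of the square gives $\kappa_{l+1}'>3\kappa$. ■

Next we turn these pencils into an instance of $(\mathcal P)$.

**Lemma 3.** *Let $J\ge1$, $L\ge0$, $N=3^J$ and $s=t^{1/N}$. There are a problem with two terms, $f=0$ and $n=F_{2J+2}+1+LF_{2J-1}$, and an admissible direction, such that:*

*(a) $x_t$ is analytic in $s$, and for each $i=0,1,\dots,L+1$ some coordinate of $x_t$ has order exactly $i$ in $s$;*

*(b) $G_t(u_t)\succeq ct^3I$ for some $c>0$ and all small $t>0$.*

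**Proof:** We use the level $J$ coordinates. Thus $r=s^2$ and $\beta:=\beta_J=t/s$. Write $a=a_{J-1}$ and define

$$
c_1=a,\qquad c_{i+1}=a-t^2/c_i .
$$

By (7) and $t^2=r\beta^2$, each $c_i$ equals $\beta(1+X+O(r))$. Let $\phi=b_J$ if $L=0$, and $\phi=b_J-t^2/c_L$ otherwise. Then $\phi$ is regular for small $(X,Y,r)$ with $r>0$, and $\phi=\beta(\hat b_J+O(r))$. Finally put

$$
w=1+u_1,\qquad\chi=w-t^2/\phi .
$$

Define $A,C_1,C_2,E$ by letting $G_t(u)$ be the matrix of the pencil $\chi$. Set $\theta_1=\theta_2=1$, $f=0$ and $g=e_1$.

*The dual stationary point.* With $\psi=w(w\phi-t^2)$, Lemma 4(a) gives

$$
\Pi_t^d=-\eta-\frac{t^2}{2\chi}=-\eta-\frac{t^2}{2w}-\frac{t^4}{2\psi}
$$

wherever $G_t(u)\succ0$. Since $w=1+O(r)$, we have $\hat\psi:=\psi/\beta=\hat b_J+O(r)$. Up to a term depending only on $t$,

$$
\Pi_t^d=-\beta^2\Big(\hat h+\frac{\varepsilon^2}{2\hat\psi}\Big),\qquad\hat h=Y+\frac r{2w},\qquad\varepsilon=t^2\beta^{-3/2}=s^{(N+3)/2}.
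$$

The last exponent is an integer because $N$ is odd. Consider the analytic system

$$
\Lambda\hat\psi=\varepsilon,\qquad\Lambda^2\partial_X\hat\psi=2\partial_X\hat h,\qquad\Lambda^2\partial_Y\hat\psi=2\partial_Y\hat h . \tag{10}
$$

At $s=0$ it has the solution $X=Y=0$, $\Lambda=\sqrt2$. By (5), its Jacobian with respect to $(Y,X,\Lambda)$ is triangular there, with diagonal $(\sqrt2,-4\kappa_J,2\sqrt2)$. So the solution continues analytically in $s$.

For small $s>0$ we have $\hat\psi=\varepsilon/\Lambda>0$. Hence $\phi>t^2/w$ and $\chi>0$, which gives $G_t(u)\succ0$. Equations (10) say that $\Pi_t^d$ is stationary. The direction is therefore admissible.

*Proof of (a).* The point $u_t$ is analytic in $s$. Thus $x_t$ is meromorphic in $s$, and it is analytic because it is bounded. Lemma 4 and (10) give

$$
x_t=\frac t\chi z_\chi=w\Lambda\beta^{1/2}\big(\phi/t,\ z_\phi\big). \tag{11}
$$

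By (6), the coordinates of the solution tend to the origin at every level $l\le J$. So (4) and (5) give

$$
|z_{a_l}|\asymp|z_{b_l}|\asymp|z_{d_l}|\asymp\beta_l^{-1/2}. \tag{12}
$$

In particular, $\beta^{1/2}|z_{b_J}|\asymp1$ and $\beta^{1/2}|z_a|\asymp s$.

The vector $z_\phi$ begins with $z_{b_J}$, which in turn begins with $z_a$. If $L\ge1$, then

$$
z_\phi=\big(z_{b_J},\,(t/c_L)z_{c_L}\big),\qquad z_{c_{i+1}}=\big(z_a,\,(t/c_i)z_{c_i}\big),\qquad t/c_i\asymp s .
$$

By (11), $x_t$ has subvectors whose norms are comparable to $1,s,\dots,s^{L+1}$. Each of them contains a coordinate of the corresponding order.

*Proof of (b).* Apply the inversion formula of Lemma 4(a) repeatedly. This gives

$$
\|G_t(u_t)^{-1}\|\le C\Big(1+\frac{|z_\chi|^2}{\chi}+\sum_\rho\frac{|z_\rho|^2}{\rho}\Big).
$$

Here $\rho$ runs over the denominators of the construction: $b_l,d_l,b_l+d_l$ for $l<J$, the $c_i$ with $i\le L$, and $\phi$. Each satisfies $\rho\ge ct^2$, by (7), $c_i\asymp\beta$ and $\phi>t^2/w$. Each satisfies $|z_\rho|^2=O(1/t)$, by (12), the recursions above and $\beta_l\ge t$. Finally, $|z_\chi|^2/\chi=\chi|x_t|^2/t^2=O(t^{-2})$. Hence the inverse has norm $O(t^{-3})$. ■

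We can now state the main result. Let

$$
\gamma=\frac{\ln3}{\ln\frac{3+\sqrt5}2}=1.141\ldots
$$

**Theorem 2 (Slow Convergence).** *Let $J\ge1$ and $N=3^J$.*

*(i) For any $m,p$ with $m+p=2$, there are a problem $(\mathcal P)$ in dimension $n=F_{2J+2}+1$ and an admissible direction such that*

$$
|x_t-x_0|\asymp t^{1/N}.
$$

*Here $N\ge(n/2)^\gamma$.*

*(ii) For any $m,p$ with $m+p=6$, there are a problem $(\mathcal P)$ in dimension $n\le2N^2$, with exactly two global minimizers, and an admissible direction such that*

$$
\operatorname{dist}(x_t,\operatorname{argmin}\Pi)\asymp t^{1/N}.
$$

**Proof:** (i) Take $L=0$ in Lemma 3. The path is analytic in $s$ and has a coordinate of order one, so $|x_t-x_0|\asymp s$. The bound on $N$ follows from $F_{2J+2}+1\le2\big(\frac{3+\sqrt5}2\big)^J$.

(ii) Take $L=5N-2$ in Lemma 3, using two of the six terms. Since $F_{2J+2}\le N$ and $F_{2J-1}\le N/3$, we have $n\le2N^2$. We shall add four terms that almost vanish along $x_t$, but vanish simultaneously only at $\pm x_0$.

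By Lemma 3(a), the map $\ell\mapsto\ell(x_t)\bmod s^{5N}$ sends the linear forms on $\mathbb R^n$ onto $\mathbb R[s]/(s^{5N})$. In particular $n\ge5N$. As $s^{5N}=t^5$, there are linear coordinates $y=(y_0,\dots,y_{n-1})$ and linear forms $\ell_1,\ell_2$ such that

$$
y_i(x_t)=\sqrt{1-s^2}\,s^i+O(t^5),\qquad\ell_1(x_t)=1+O(t^5),\qquad\ell_2(x_t)=s+O(t^5).
$$

For the coordinates with $i\ge5N$, take a basis of the kernel of the map.

Let $Sy=(y_1,\dots,y_{n-1},0)$. Along $x_t$ we have $|y|^2=1+O(t^5)$ and $Sy=sy+O(t^5)$. Hence the quadratic forms

$$
Q_3=0,\qquad Q_4=|y|^2-\ell_1^2,\qquad Q_5=y^TSy-\ell_1\ell_2,\qquad Q_6=|Sy|^2-\ell_2^2
$$

are $O(t^5)$ along $x_t$. Choose $\delta>0$ so small that each $|y|^2+\delta Q_j$ is positive definite, and put

$$
\Omega(x)=\sum_{j=3}^6T_j\big(|y|^2+\delta Q_j-1\big),\qquad\widetilde\Pi_t=\Pi_t+\Omega .
$$

This is a problem with six terms and the same direction $(E,g)$. We have $\Omega\ge0$ and $\Omega(x_t)=O(t^{10})$.

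Suppose that $\Omega(x)=0$. Then $|y|=1$ and $Q_4=Q_5=Q_6=0$, so $(y^TSy)^2=|y|^2|Sy|^2$. Equality in the Cauchy–Schwarz inequality makes $y$ an eigenvector of the nilpotent map $S$. Thus $y=\pm(1,0,\dots,0)$, that is, $x=\pm x_0$.

Conversely, $\Omega(\pm x_0)=0$. Both points minimize $\Pi_0$, which is even because $f=0$. Hence $\pm x_0$ are exactly the global minimizers of $\widetilde\Pi_0$.

It remains to check the certificate. Let $\tilde x_t$ be a global minimizer of $\widetilde\Pi_t$. Lemmas 1 and 3(b) give

$$
\tfrac c2t^3|\tilde x_t-x_t|^2+\Omega(\tilde x_t)\le\Omega(x_t)=O(t^{10}).
$$

So $|\tilde x_t-x_t|=O(t^{7/2})$. Let $\tilde u_t$ be the dual vector attached to $\tilde x_t$ by (2). Its first two components differ from $u_t$ by $O(t^{7/2})$, and its other four are $O(t^5)$. Therefore

$$
\widetilde G_t(\tilde u_t)=G_t(u_t)+O(t^{7/2})\succ0
$$

for small $t>0$. The direction is admissible for the new problem, and $|\tilde x_t-x_0|\asymp t^{1/N}$. Since $x_0\ne0$, this is also the distance to $\{\pm x_0\}$ for small $t$. ■

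**Remark 2.** Terms with $C_j=0$ and $\theta_j=0$ can be added freely. So can unloaded coordinates with diagonal entry $1+u_1$ in $G$. Hence, for fixed $m,p$ with $m+p\ge2$ and all large $n$, the largest index in dimension $n$ lies between $cn^\gamma$ and $Cn^{2m+p}$. For $m+p=1$ it equals $3$.

**Remark 3.** In these examples every small perturbation is solved exactly by canonical duality. The values converge like $O(t)$ and the dual variables like $O(t^{1/2})$. Yet, asymptotically, one more correct digit of the limit point requires dividing $t$ by $10^N$. This does not conflict with [11]. Applied to a semidefinite relaxation, that error bound measures the distance to the whole solution set of the relaxation, which may contain matrices of higher rank.

## 4. Examples

In each example the terms may be exponential or quartic.

### 4.1. One term and order $t^{1/3}$

Let $n=1$ and $\Pi_t(x)=T_1(x^2/2)-tx$. Equations (2) read $ux=t$ and $u=T_1'(x^2/2)$. They give $G_t=u_t>0$ and $x_t\sim(2t)^{1/3}$. So Theorem 1(iii) is sharp.

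### 4.2. Two terms, a unique minimizer and order $t^{1/7}$

Let $n=3$, $v_1=\frac12(x_2^2+x_3^2-1)$, $v_2=v_1+\frac12(x_1-x_2)^2$, and

$$
\Pi_t(x)=T_1(v_1)+T_2(v_2)+\tfrac12(x_1-1)^2-tx_3 .
$$

The only minimizer of $\Pi_0$ is $(1,1,0)$, with value zero.

At a global minimizer of $\Pi_t$ we have $x_3\ge0$ by reflection, and $(u_1+u_2)x_3=t$. Thus $u_1+u_2>0$. Since $v_2\ge v_1$ and $u_j$ has the sign of $v_j$, also $u_2>0$. The form

$$
h^TG_th=h_1^2+(u_1+u_2)(h_2^2+h_3^2)+u_2(h_1-h_2)^2
$$

is therefore positive definite, and the direction is admissible.

At $(1,\sqrt{1-y^2},y)$ the value of $\Pi_t$ is $O(y^8)-ty$. Taking for $y$ a small multiple of $t^{1/7}$ gives $\min\Pi_t\le-ct^{8/7}$. As $\Pi_0\ge0$, the minimizer has $x_3\ge ct^{1/7}$. So Theorem 1(iv) is sharp.

### 4.3. The first members of the slow family

The first step of (9) gives

$$
a_1=\frac73\Big(u_1-\frac{7t^2}{2b_0}\Big),\qquad b_1=3\Big(u_1-\frac{6t^2}{b_0+d_0}\Big),\qquad d_1=3\Big(u_1-\frac{49t^2}{24b_0}-\frac{25t^2}{24d_0}\Big),
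$$

with $\kappa_1=9/2$ and $\kappa_1'=369/70$. For $J=1$ and $L=0$ we have $f_t=te_1$ and

$$
G_t(u)=\begin{pmatrix}1+u_1&-t&0&0\\-t&3u_1&-3\sqrt6\,t&0\\0&-3\sqrt6\,t&6(u_1+u_2)&3u_1\\0&0&3u_1&3+3u_1\end{pmatrix}.
$$

The leading terms of the coordinates of $x_t$ are $t$, $\sqrt2\,t^{1/3}$, $1/\sqrt3$ and $-t^{2/3}/\sqrt3$.

For general $J$, the dual solution satisfies

$$
\tfrac12(u_1-u_2)=t^{2/3}+t^{8/9}+\dots+t^{1-3^{-J}}(1+o(1)).
$$

The first dimensions and orders are as follows.

| $J$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Dimension $n$ | 4 | 9 | 22 | 56 | 145 |
| Distance to the limit | $t^{1/3}$ | $t^{1/9}$ | $t^{1/27}$ | $t^{1/81}$ | $t^{1/243}$ |

By Theorem 1(iv), the limit is not an isolated minimizer when $J\ge2$. This is why Theorem 2(ii) needs additional terms.

## 5. Future Research

The following questions remain open.

- For two quartic terms, the largest index lies between $cn^{\gamma}$ and $(2n+1)^2$. What is its true order? Does the power of $n$ grow with $k$?
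- Is there a dimension-free exponent for isolated minimizers when $k=3,4,5$?
- Our directions are adapted to the problem. Do almost all admissible directions give a dimension-free exponent?

## 6. Appendix: Some Lemmas on Matrices and Multiplicities

The first lemma collects standard facts on Schur complements.

**Lemma 4.** *Let $\phi,\psi$ be pencils of orders $n_\phi,n_\psi$, and let $c>0$.*

*(a) Where $\phi$ is regular, $Mz_\phi=\phi e_1$ and $\partial_{u_j}\phi=z_\phi^TM_jz_\phi$. There $M\succ0$ if and only if $\phi>0$, and in that case*

$$
M^{-1}=(0\oplus H^{-1})+z_\phi z_\phi^T/\phi .
$$

*(b) The matrix $cM$ is a pencil with value $c\phi$ and vector $z_\phi$.*

*(c) There is a pencil of order $n_\phi+n_\psi-1$ with value $\phi+\psi$ and lower block $H_\phi\oplus H_\psi$. Its vector has squared norm $|z_\phi|^2+|z_\psi|^2-1$.*

*(d) There is a pencil of order $n_\phi+n_\psi$ with value $\phi-ct^2/\psi$, lower block $H_\phi\oplus M_\psi$ and vector $(z_\phi,(\sqrt c\,t/\psi)z_\psi)$. It is regular where $\phi,\psi$ are regular and $\psi>0$.*

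**Proof:** Part (a) follows from block elimination and differentiation of $\phi=z_\phi^TMz_\phi$. Part (b) is immediate. For (c) and (d) use, respectively,

$$
\begin{pmatrix}\mu_\phi+\mu_\psi&q_\phi^T&q_\psi^T\\q_\phi&H_\phi&0\\q_\psi&0&H_\psi\end{pmatrix},\qquad\begin{pmatrix}M_\phi&-\sqrt c\,t\,e_1e_1^T\\-\sqrt c\,t\,e_1e_1^T&M_\psi\end{pmatrix}.
$$

In both matrices the coefficient of $u_j$ is the sum of the two old coefficients, placed on principal blocks that together cover all coordinates. The required semidefiniteness and definiteness are therefore preserved. The values and vectors follow by multiplication. ■

The second lemma is Gabrielov's bound on the multiplicity of a Pfaffian intersection, applied to the chain $e^{v_1},\dots,e^{v_m}$.

**Lemma 5** ([2]; see also [3, §4]). *Let $m\le k$. Let $P_1,\dots,P_k$ be polynomials in $v_1,\dots,v_k$, $e^{v_1},\dots,e^{v_m}$ and $t$, of degree at most $d$ in the variables other than $t$. The number of isolated complex solutions of $P_1=\dots=P_k=0$, for fixed $t\ne0$, that converge to a given point as $t\to0$ is at most*

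$$
2^{m(m-1)/2}\,d^k\,(m+kd-k+1)^m .
$$

## References

[1] Basu, S.; Mohammad-Nezhad, A. *On the central path of semidefinite optimization: degree and worst-case convergence rate.* SIAM J. Appl. Algebra Geom. 6 (2022).

[2] Gabrielov, A. *Multiplicities of Pfaffian intersections, and the Łojasiewicz inequality.* Selecta Math. (N.S.) 1, 113–127 (1995).

[3] Gabrielov, A.; Vorobjov, N. *Complexity of computations with Pfaffian and Noetherian functions.* In: Normal Forms, Bifurcations and Finiteness Problems in Differential Equations, Kluwer (2004).

[4] Gao, D. Y.; Strang, G. *Geometric nonlinearity: potential energy, complementary energy, and the gap function.* Quart. Appl. Math. 47, 487–504 (1989).

[5] Kato, T. *Perturbation Theory for Linear Operators*, Chapter II, §6. Springer (1966).

[6] Kollár, J. *An effective Łojasiewicz inequality for real polynomials.* Period. Math. Hungar. 38, 213–221 (1999).

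[7] Łojasiewicz, S. *Ensembles semi-analytiques.* IHES lecture notes (1965).

[8] Morales-Silva, D.; Gao, D. Y. *Canonical duality-triality theory for solving general global optimization problems in complex systems.* arXiv:1210.0180.

[9] Morales-Silva, D.; Gao, D. Y. *Complete solutions and triality theory to a nonconvex optimization problem with double-well potential in $\mathbb R^n$.* arXiv:1110.0285.

[10] Ruan, N.; Gao, D. Y.; Jiao, Y. *Canonical dual least square method for solving general nonlinear systems of quadratic equations.* Comput. Optim. Appl. 47, 335–347 (2010).

[11] Sturm, J. F. *Error bounds for linear matrix inequalities.* SIAM J. Optim. 10, 1228–1248 (2000).

[12] Wang, T.; Pang, J.-S. *Global error bounds for convex quadratic inequality systems.* Optimization 31, 1–12 (1994).

[13] Wu, C.; Li, C.; Gao, D. Y. *Canonical primal-dual method for solving non-convex minimization problems.* arXiv:1212.6492.

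[14] Zălinescu, C. *On unconstrained optimization problems solved using CDT and triality theory.* arXiv:1810.09009.
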